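# Calibrating Sojourn Times of Covariate-Dependent Markov Chains to One Prevalence Snapshot: A Threshold at Three Communicating States

Claude

*Autonomous unpublished manuscript*

## Abstract

A modeler may know where individuals go when they leave a disease state, but not how long they stay. We ask for which transition diagrams the prevalence of all states at one later time settles the matter. We study covariate-dependent discrete-time Markov chains with known routing, a known initial distribution that is positive on the transient states, and an absorbing state reachable from every state. Each transient state has one unknown coefficient, which multiplies a positive covariate.

Among coefficients with per-step exit probabilities below 1/2, the snapshot determines the coefficients in every such model on a diagram if and only if each communicating class has at most two states. The least-squares objective then has at most one stationary point in that region. Every other diagram carries a model, with arbitrarily small exit probabilities and a long horizon, in which an open set of true coefficients admits at least three exact fits and some noiseless target produces a spurious local minimum.

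Both failures also occur without covariates on every diagram containing a certain five-state pattern, including the opioid use disorder diagram of Eskandari et al. In continuous time, it follows that Gill's 1986 equations for estimating intensities from "occurrences but no exposures" can have three solutions.

## 1 Introduction

Epidemiologists often infer duration from prevalence. At equilibrium, the prevalence of a state is its rate of entry times the mean length of stay. Disease progression models, however, are usually calibrated away from equilibrium, over a finite window.

Eskandari et al. [3] formulate calibration as a least-squares problem for *covariate-dependent discrete-time Markov chains* (CD-DTMCs). Their Example 3.1 has one target time and one transient state, whose self-transition carries the only unknown coefficient. They observe that the objective is non-convex and yet has a single stationary point. They leave open which conditions on the data give a unique optimum.

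We ask which *transition diagrams* behave like that example. Give each transient state one coefficient governing its length of stay, and observe the prevalence of every state once. The number of independent equations then equals the number of unknowns. For which diagrams is the solution always unique? The answer depends only on the size of the largest communicating class.

### 1.1 Sojourn models and the snapshot calibration problem

**Sojourn models.** Let $G$ be a transition diagram on $n$ states, each with a self-transition. A state is *absorbing* if it has no other outgoing transition. We make the following assumption throughout.

**Assumption 1.1.** *An absorbing state can be reached from every state.*

Label the remaining, *transient*, states $1,\dots,m$, where $m\ge1$. Let $c(G)$ be the size of the largest communicating class.

A *sojourn model* on $G$ is a CD-DTMC with horizon $T\geq1$ and the following ingredients.

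- Each transition $ij$ with $i\ne j$ has a fixed weight $\hat p_{ij}>0$.
- The self-transition of transient state $i$ has weight $g_i(\beta_i x_i^{(t)}+z_i^{(t)})$ at time $t$. The covariate $x_i^{(t)}>0$ and the offset $z_i^{(t)}$ are known. The function $g_i$ is positive and continuously differentiable, with $g_i'>0$.
- The initial distribution $p^{(0)}$ is known, and its restriction $\mu$ to the transient states is positive.

All three transition functions in [3] are allowed. The offsets can represent other covariates with known coefficients. We call the model *exponential* if $g_i=\exp$ and $z\equiv0$, and *time-homogeneous* if in addition $x\equiv1$.

Transition probabilities are normalized weights. With $w_i=\sum_{j\neq i}\hat p_{ij}$, an individual leaves state $i$ at time $t$ with probability
$$a_i^{(t)}(\beta)=\frac{w_i}{w_i+g_i(\beta_i x_i^{(t)}+z_i^{(t)})},$$
and then moves to $j$ with *routing probability* $r_{ij}=\hat p_{ij}/w_i$. For $0<\delta\le1$, define the open convex set
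$$\Omega_\delta=\{\beta\in\mathbb R^m: a_i^{(t)}(\beta)<\delta\text{ for all }i,t\}.$$
In particular, $\Omega_1=\mathbb R^m$.

**Calibration to a snapshot.** Vectors are rows unless stated otherwise. The *snapshot* $p^{(T)}(\beta)\in\mathbb R^n$ is the distribution of the chain at time $T$. Given a target $\hat p$, the objective of [3] becomes
$$f(\beta)=\|p^{(T)}(\beta)-\hat p\|^2 .$$

We call $G$ *$\delta$-identifiable* if $\beta\mapsto p^{(T)}(\beta)$ is injective on $\Omega_\delta$ for every sojourn model on $G$. We call a model *$\delta$-ambiguous* if both of the following hold.

1. For every $\beta^*$ in some nonempty open subset of $\Omega_\delta$, at least three vectors in $\Omega_\delta$ have the snapshot $p^{(T)}(\beta^*)$.
2. For some $\beta^*\in\Omega_\delta$, the objective with target $\hat p=p^{(T)}(\beta^*)$ has a local minimizer in $\Omega_\delta$ at which $f>0$.

### 1.2 Case study: the opioid use disorder diagram

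The opioid use disorder (OUD) model in [3] moves monthly and is observed annually. The gap between observations matters. Complete snapshots at two consecutive steps determine that step's exit probabilities, and hence $\beta$, on any diagram; see (1) below.

The five transient states are nonuse (NU), prescription use (PU), misuse (MU), OUD, and treatment (T). They form one communicating class. By Table 5 of [3], the diagram contains
$$\mathrm T\to\mathrm{NU}\to\mathrm{MU}\to\mathrm{OUD}\to\mathrm T,\qquad \mathrm{PU}\to\mathrm{NU},\qquad \mathrm{PU}\to\mathrm{OUD}.$$
We show that these six transitions permit ambiguity even in a time-homogeneous model, for suitable weights, initial distribution and horizon.

### 1.3 Summary of approach and main contributions

**A classification.** We prove that $G$ is $\delta$-identifiable exactly in the following cases (Corollary 4.1).

| Largest class | $\delta\le1/2$ | $\delta>1/2$ |
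|---|---|---|
| $c(G)=1$ | yes | yes |
| $c(G)=2$ | yes | no |
| $c(G)\ge3$ | no | no |

**The optimization landscape.** In the positive cases, $f$ has at most one stationary point in $\Omega_\delta$ for any target, and such a point is a global minimizer (Theorem 2.1). Every diagram with $c(G)\ge3$ carries a $\delta$-ambiguous model for every $\delta$ (Theorem 4.1). The proof mixes cohorts of different ages to make a Jacobian determinant negative, and then uses degree theory.

**Models without covariates.** A diagram with $c(G)\ge3$ carries a time-homogeneous ambiguous model once suitable entry paths are attached (Theorem 4.1). If it contains the pattern in Subsection 1.2, nothing needs to be attached (Theorem 4.2). The latter construction also gives three continuous-time chains on six states with the same initial distribution and the same expected number of transitions of every type (Corollary 4.2).

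### 1.4 Related work

**Occurrences but no exposures.** The closest work is by Gill [4] and Gill and Keilman [5]; see [1] for a related data structure. They estimate constant intensities by matching expected transition counts to observed counts, given the initial distribution. The counts determine the routing, so this is the continuous-time, covariate-free version of our problem.

As we recall these papers, whose full texts we could not recheck, they prove existence topologically, relate uniqueness to a Jacobian, and establish uniqueness only in special cases. We know of no later resolution of the general case. Corollary 4.2 shows that uniqueness fails. We claim no novelty for existence, for applying degree theory to these equations, or for constant-rate special cases of uniqueness.

**Aggregate and sparsely observed data.** Kalbfleisch, Lawless and Vollmer [8] estimate intensities from repeated aggregate counts. Ermini Leaf [2] studies local convergence of likelihood maximization when panel observations are several model cycles apart. Our question concerns a single marginal distribution and the role of the diagram.

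**Final-time inverse problems.** The matrix in (3) below is a finite-state analogue of the operator in parabolic inverse source problems with final data. There, uniqueness is classically obtained under monotonicity assumptions in time [7]. We make no such assumption.

### 1.5 Organization

Section 2 treats classes with at most two states. Section 3 gives a determinant criterion for ambiguity, and Section 4 applies it. Section 5 discusses limitations and open questions. The longer proofs are in the appendices.

## 2 Exit counts and small classes

We use three standard facts from degree theory [6, 9].

- **(D1)** For a proper smooth map from $\mathbb R^m$ to a connected open subset of $\mathbb R^m$, the sum of the signs of the Jacobian determinant over the preimage of a regular value does not depend on that value.
- **(D2)** If $F(\theta)=y$ and the Jacobian at $\theta$ is nonsingular, then any given ball about $\theta$ still contains a solution after sufficiently small perturbations of $y$ and sufficiently small continuous perturbations of $F$, measured uniformly on the ball.
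- **(D3)** The Jacobian determinant of an injective $C^1$ map from a connected open subset of $\mathbb R^m$ to $\mathbb R^m$ cannot take both signs.

**Exit counts.** Let $q^{(t)}$ be the transient part of $p^{(t)}$, and let $A_t=\operatorname{diag}(a_i^{(t)})$. The expected numbers of exits from the transient states are
$$N^{(t)}=\sum_{s=1}^t q^{(s-1)}A_s .$$
Let $R$ be the $m\times m$ routing matrix, with zero diagonal. Let $C$ be the $m\times n$ matrix with $C_{ii}=-1$ and $C_{ij}=r_{ij}$ for $j\ne i$. Counting entries and exits gives
$$p^{(t)}=p^{(0)}+N^{(t)}C,\qquad q^{(t)}=\mu+N^{(t)}(R-I).\tag{1}$$
By Assumption 1.1, $R$ has spectral radius less than one. Hence $C$ has full row rank, and the snapshot and $N:=N^{(T)}$ determine each other.

**Proposition 2.1.** *Let $\beta,\tilde\beta\in\mathbb R^m$, and put $K_t=I+(R-I)A_t(\beta)$. There are positive diagonal matrices $Y_t$ such that*
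$$N(\beta)-N(\tilde\beta)=(\tilde\beta-\beta)W,\qquad W=\sum_{t=1}^T Y_tK_{t+1}\cdots K_T.\tag{2}$$
*The matrix $J(\beta)=(-\partial N_j/\partial\beta_i)_{ij}$ has the same form as $W$, with $Y_t=\operatorname{diag}(-q_i^{(t-1)}\,\partial a_i^{(t)}/\partial\beta_i)$.*

*Proof.* Use tildes for quantities evaluated at $\tilde\beta$. By (1),
$$N^{(t)}-\tilde N^{(t)}=(N^{(t-1)}-\tilde N^{(t-1)})K_t+\tilde q^{(t-1)}(A_t-\tilde A_t).$$
The mean value theorem gives $a_i^{(t)}-\tilde a_i^{(t)}=(\tilde\beta_i-\beta_i)\sigma_i^{(t)}$ with $\sigma_i^{(t)}>0$. Also $\tilde q^{(t-1)}>0$, because $\mu>0$ and self-transitions have positive probability. Set $Y_t=\operatorname{diag}(\tilde q_i^{(t-1)}\sigma_i^{(t)})$ and iterate. Letting $\tilde\beta\to\beta$ gives the formula for $J$. □

**Theorem 2.1.** *Suppose that $c(G)=1$, or that $c(G)=2$ and $\delta\le1/2$. Then $G$ is $\delta$-identifiable. For every sojourn model on $G$ and every target, $f$ has at most one stationary point in $\Omega_\delta$. Such a point minimizes $f$ over $\mathbb R^m$.*

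*Proof.* We show that $\det W>0$ whenever $\beta\in\Omega_\delta$ and the $Y_t$ are positive diagonal matrices. Ordering the classes makes all the $K_t$ block triangular, so it suffices to consider one class. The $K_t$ are nonnegative, so a class of size one contributes a positive scalar.

For a class $\{1,2\}$, restrict all matrices to that class. Since the exit probabilities are below $1/2$,
$$\det K_t=(1-a_1^{(t)})(1-a_2^{(t)})-r_{12}r_{21}a_1^{(t)}a_2^{(t)}>0.$$
Thus $\Psi_t=K_{t+1}\cdots K_T$ has positive determinant. For $2\times2$ matrices, define
$$\langle U,V\rangle=\det(U+V)-\det U-\det V=U_{11}V_{22}+U_{22}V_{11}-U_{12}V_{21}-U_{21}V_{12}.$$
The determinant is a quadratic form, and $\langle U\Psi,V\Psi\rangle=\langle U,V\rangle\det\Psi$. Therefore
$$\det W=\sum_t\det Y_t\det\Psi_t+\sum_{s<t}\langle Y_sK_{s+1}\cdots K_t,\;Y_t\rangle\det\Psi_t.$$
The first sum is positive. Each bracket in the second pairs a nonnegative matrix with a positive diagonal matrix, so it is nonnegative. Hence $\det W>0$, and (2) gives injectivity.

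Let $p^{(0)}+yC$ be the orthogonal projection of $\hat p$ onto $p^{(0)}+\mathbb R^mC$. Then $f=\|(N-y)C\|^2+\text{constant}$, and
$$\nabla f=-2JCC^\top(N-y)^\top.$$
Both $J$ and $CC^\top$ are nonsingular on $\Omega_\delta$. A point there is therefore stationary exactly when $N(\beta)=y$. There is at most one such point, and it is a global minimizer. □

The constant $1/2$ cannot be increased.

**Proposition 2.2.** *If $c(G)=2$ and $\delta>1/2$, then $G$ is not $\delta$-identifiable.*

*Proof.* Take an exponential model with $T=2$ in which all exit probabilities at $\beta=0$ equal some $a\in(1/2,\delta)$. Let $\{1,2\}$ be a class. Choose $r_{12}r_{21}$ so close to one that the corresponding principal minor of $K_2$, namely $(1-a)^2-r_{12}r_{21}a^2$, is negative.

We have $J(0)=Y_1K_2+Y_2$, where $Y_t=\operatorname{diag}(a(1-a)q_i^{(t-1)}x_i^{(t)})$. At $\beta=0$ the vectors $q^{(t)}$ do not depend on $x$. We can therefore make $Y_1,Y_2$ any positive diagonal matrices. Take $Y_1=I$, and take $Y_2$ sufficiently small on $\{1,2\}$ and sufficiently large elsewhere. Then $\det J(0)<0$.

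As all $\beta_i\to+\infty$, we have $K_2\to I$ and hence $(Y_1+Y_2)^{-1}J\to I$. So $\det J$ takes both signs on $\Omega_\delta$, and (D3) applies. □

## 3 A determinant criterion for ambiguity

Call a real $m\times m$ matrix $B$ *supported on $G$* if its off-diagonal entries are nonnegative and vanish outside the transitions of $G$. Its diagonal is unrestricted. For a bounded measurable $u:[0,1]\to\mathbb R_{\ge0}^m$, define
$$M(B,u)=\int_0^1\operatorname{diag}(u(s))\,e^{(1-s)B}\,ds.\tag{3}$$
If $B$ generates a chain and $u(s)$ is its distribution, then $M_{ij}$ is the expected time spent in $i$ on the event that the chain ends in $j$.

**Proposition 3.1.** *Suppose that $B$ is supported on $G$ and $\det M(B,u)<0$.*

1. *For every $\delta\in(0,1]$ and all sufficiently large $T$, there is a $\delta$-ambiguous exponential model on $G$ with horizon $T$.*
2. *If $u(s)=\mu_0e^{sB}$ for some $\mu_0\ge0$, the model can be taken time-homogeneous. In this case there are also three distinct continuous-time generators, with positive intensities exactly on the non-self transitions of $G$, that give the same expected number of transitions of each type during $[0,1]$ from a common initial distribution.*

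*Proof.* See Appendix A. □

In outline, the continuous-time exit-count map is proper and has positive degree. A solution with negative Jacobian determinant must then be accompanied by two with positive determinant. As the target moves along a suitable line, two solutions meet and disappear, leaving a local minimum behind.

## 4 Classes with at least three states

**Cohorts.** Write $P(s)=e^{sB}$, and define the *cohort matrix* $M_k(\tau)$ by
$$[M_k(\tau)]_{ij}=\int_0^\tau P_{ki}(s)P_{ij}(\tau-s)\,ds.$$
For $\tau\le1$, this equals $M(B,u)$ for a unit cohort entering state $k$ at time $1-\tau$. That is, $u(s)$ is zero before $1-\tau$ and is row $k$ of $P(s-1+\tau)$ afterward. If $E_k$ is the matrix whose only nonzero entry is a one at $(k,k)$, then
$$M_k(\tau)=\tau E_k+O(\tau^2)\qquad(\tau\to0).\tag{4}$$
Very recent arrivals thus add an arbitrary nonnegative diagonal to $M$. This lets us turn one negative principal minor into a negative determinant.

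**Lemma 4.1.** *Let $H$ be a strongly connected diagram with at least three states. There are a generator $B$ supported on $H$, and finitely many states $k_\ell$, ages $\tau_\ell\in(0,1)$ and weights $\omega_\ell>0$, such that*
$$\det\sum_\ell\omega_\ell M_{k_\ell}(\tau_\ell)<0.$$

*Proof.* See Appendix B. □

The negative minor is a form of Simpson's paradox. After a young cohort and an old cohort are pooled, those ending in state 2 have a higher ratio of time in state 1 to time in state 2 than those ending in state 1.

**Theorem 4.1.** *Suppose that $c(G)\ge3$, and let $\delta\in(0,1]$.*

1. *There is a $\delta$-ambiguous exponential model on $G$.*
2. *There is a $\delta$-ambiguous time-homogeneous model on a diagram obtained from $G$ by adding finitely many directed paths of new states that lead into $G$.*

*Proof.* Apply Lemma 4.1 to a class $H$ of size at least three, and extend $B$ by zeros to the other transient states.

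For the first statement, let $u$ be the weighted sum of the cohorts on $H$, and let $u_i\equiv1$ elsewhere. Then $M(B,u)$ is block diagonal, and its blocks are the matrix of Lemma 4.1 and an identity matrix. Proposition 3.1 applies.

For the second statement, attach for each $\ell$ a path of $L$ new states leading to $k_\ell$. Extend $B$ so that each new state is left at rate $L/(1-\tau_\ell)$. Let $\mu_0$ have mass $\omega_\ell$ at the start of this path, mass one at each original transient state outside $H$, and no other mass. Put $u(s)=\mu_0e^{sB}$.

The time $\xi_\ell$ needed to traverse path $\ell$ has mean $1-\tau_\ell$ and variance at most $1/L$. The $H$-block of $M(B,u)$ is
$$\sum_\ell\omega_\ell\,\mathbb E\big[M_{k_\ell}(\max\{1-\xi_\ell,0\})\big],$$
which converges to the matrix of Lemma 4.1 as $L\to\infty$. The full matrix is block triangular, and its other diagonal blocks are positive scalars. Its determinant is therefore negative for large $L$, and part 2 of Proposition 3.1 applies. □

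Adding these paths does not change $c(G)$. So no class with three or more states can be admitted in Theorem 2.1, even for time-homogeneous models, without a further restriction on the surrounding diagram. Theorem 2.1, Proposition 2.2 and part 1 of Theorem 4.1 give the classification.

**Corollary 4.1.** *For $\delta\le1/2$, a diagram $G$ is $\delta$-identifiable if and only if $c(G)\le2$. For $\delta>1/2$, it is $\delta$-identifiable if and only if $c(G)=1$.*

**A five-state obstruction.** The entry paths in Theorem 4.1 may be long. A different construction needs only five transient states.

**Theorem 4.2.** *Suppose that $G$ has five distinct transient states with transitions*
$$1\to2\to3\to4\to1,\qquad5\to2,\qquad5\to4.$$
*Then $\det M(B,\mu_0e^{sB})<0$ for some $B$ supported on $G$ and some $\mu_0\ge0$. Consequently, $G$ carries a $\delta$-ambiguous time-homogeneous model for every $\delta\in(0,1]$. In particular, this holds for the OUD diagram.*

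*Proof.* See Appendix B. For the OUD diagram, take $(1,2,3,4,5)=(\mathrm T,\mathrm{NU},\mathrm{MU},\mathrm{OUD},\mathrm{PU})$. □

**Corollary 4.2.** *On five transient states and one absorbing state, there are an initial distribution $p^{(0)}$ and numbers $n_{ij}$ for which the equations*
$$Q_{ij}\int_0^1\big[p^{(0)}e^{sQ}\big]_i\,ds=n_{ij}\qquad(i\ne j)$$
*are solved by at least three generators $Q$. All intensities out of the transient states can be taken positive.*

*Proof.* Let $G$ have every possible transition out of the five transient states. Apply Theorem 4.2 and part 2 of Proposition 3.1. □

## 5 Discussion

With one sojourn coefficient per state and one complete snapshot, the diagram alone decides whether uniqueness is guaranteed. It is guaranteed for progressive diagrams, and for diagrams with reversible pairs when exit probabilities are below $1/2$. Once three states communicate, a perfect fit need not recover the lengths of stay, and local search can stop short of a perfect fit.

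Our counterexamples use long horizons and widely separated rates. We have not shown that ambiguity occurs at the expert-derived OUD values in [3]. The experiments in [3] also use other parameterizations and several target times, which our results do not cover.

Two questions remain.

**Time-homogeneous models on a fixed diagram.** For small exit probabilities, two transient states always give uniqueness and five need not. We do not know whether three or four can fail, or which other minimal patterns do.

**Additional targets.** Snapshots at consecutive steps restore uniqueness on every diagram. It would be useful to know the smallest set of additional targets that does so for a given diagram.

## References

[1] Ø. Borgan and H. Ramlau-Hansen. Demographic incidence rates and estimation of intensities with incomplete information. *Annals of Statistics*, 13(2):564–582, 1985.

[2] D. Ermini Leaf. Maximum likelihood estimation for nonembeddable Markov chains when the cycle length is shorter than the data observation interval. arXiv:2209.11297, 2022.

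[3] H. Eskandari, J. Lamperski, M. Roberts, M. Krauland, P. Kumar, N. Nataraj, and M. Rikard. Calibrating covariate-dependent discrete-time Markov chain models of disease progression to prevalence target data. Preprint, 2024.

[4] R. D. Gill. On estimating transition intensities of a Markov process with aggregate data of a certain type: "occurrences but no exposures". *Scandinavian Journal of Statistics*, 13(2):113–134, 1986.

[5] R. D. Gill and N. Keilman. On the estimation of multidimensional demographic models with population registration data. *Mathematical Population Studies*, 2(2):119–143, 1990.

[6] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[7] V. Isakov. Inverse parabolic problems with the final overdetermination. *Communications on Pure and Applied Mathematics*, 44(2):185–209, 1991.

[8] J. D. Kalbfleisch, J. F. Lawless, and W. M. Vollmer. Estimation in Markov models from aggregate data. *Biometrics*, 39(4):907–919, 1983.

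[9] E. Outerelo and J. M. Ruiz. *Mapping Degree Theory*. American Mathematical Society, 2009.

## A Proofs for Section 3

We first work in continuous time. Fix routing probabilities on $G$, a positive probability vector $\mu\in\mathbb R^m$, constants $\alpha_i>0$, and continuous positive functions $x_i$ on $[0,1]$. For $\theta\in\mathbb R^m$, put $a_i(s)=\alpha_ie^{\theta_ix_i(s)}$ and $A(s)=\operatorname{diag}(a_i(s))$. Define
$$q'=qA(s)(R-I),\qquad q(0)=\mu,\qquad F(\theta)=\int_0^1q(s)A(s)\,ds.$$
Thus $F(\theta)$ is the value at time one of the solution of
$$\mathcal N'=(\mu+\mathcal N(R-I))A(s),\qquad\mathcal N(0)=0.\tag{5}$$
The coefficients of this linear equation are entire in $\theta$, so $F$ is real analytic. Differentiating (5) gives
$$\mathcal J(\theta):=\Big(\frac{\partial F_j}{\partial\theta_i}\Big)_{ij}=\int_0^1\operatorname{diag}\big(q_i(s)a_i(s)x_i(s)\big)\,\Psi(s,1)\,ds,\tag{6}$$
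where $\partial_t\Psi(s,t)=\Psi(s,t)(R-I)A(t)$ and $\Psi(s,s)=I$.

**Lemma A.1.** *Suppose that $\det\mathcal J$ is negative somewhere.*

1. *Some regular value $y$ of $F$ has at least three preimages.*
2. *There are a regular value $y'$ in the image of $F$ and a closed ball $\mathcal B$ such that*
$$0<\min_{\theta\in\mathcal B}\|(F(\theta)-y')C\|<\min_{\theta\in\partial\mathcal B}\|(F(\theta)-y')C\|.\tag{7}$$

*Proof.* Since $q_i(s)\ge\mu_i\exp(-\int_0^sa_i)>0$, the map $F$ takes values in the bounded open convex set
$$U=\{y:\ y>0,\ \mu-y(I-R)>0\}.$$

**The map $F:\mathbb R^m\to U$ is proper.** Suppose that an unbounded sequence of parameters has its images in a compact subset of $U$. Since $F_i\le\int_0^1a_i$, every coordinate $\theta_i$ is bounded below. Pass to a subsequence on which $\theta_i\to+\infty$ for $i$ in a nonempty set $Z$, while the other coordinates are bounded.

Define the column vector $v=(I-R_{ZZ})^{-1}\mathbf 1\ge\mathbf 1$, and put $\varphi=\sum_{i\in Z}q_iv_i$. The flow into $Z$ from other states is uniformly bounded. Hence
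$$\varphi'=-\sum_{i\in Z}q_ia_i+O(1)\le-\Lambda\varphi+O(1),\qquad\Lambda=\frac{\min_{i\in Z,\,s}a_i(s)}{\max_iv_i}\to\infty.$$
It follows that $\varphi(1)\to0$. But $q(1)=\mu-F(I-R)$ is bounded away from zero on a compact subset of $U$, a contradiction.

**The degree is positive.** The lower bound on $q_i$ gives $F_i\ge\mu_i(1-\exp(-\int_0^1a_i))$. If $\|F(\theta)\|$ is small, then every $\int_0^1a_i$ is small, and $\Psi(s,1)$ is uniformly close to $I$. By (6), dividing row $i$ of $\mathcal J$ by $\int_0^1q_ia_ix_i$ then gives a matrix close to $I$. So there is $\eta>0$ such that
$$\|F(\theta)\|<\eta\quad\Longrightarrow\quad\det\mathcal J(\theta)>0.\tag{8}$$
Such values are attained when all $\theta_i$ are very negative. By (D1), the degree is at least one. In particular, $F$ maps onto $U$.

**Proof of statement 1.** The image of $\{\det\mathcal J<0\}$ is open. By Sard's theorem it contains a regular value $y$. This value has a preimage $\theta^-$ with negative determinant, so it has at least two preimages with positive determinant.

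**Proof of statement 2.** Here $m\ge2$, since (6) is positive when $m=1$. By Sard's theorem again, we may choose $y$ so that $y/\|y\|$ is also a regular value of $F/\|F\|$. The preimage $\Gamma$ of the ray $\{ty:t>0\}$ is then a closed, embedded, real-analytic one-dimensional submanifold of $\mathbb R^m$.

Parameterize the component through $\theta^-$ by arclength as $\gamma:\mathbb R\to\Gamma$, periodically if it is a circle. Put $h=\|F\circ\gamma\|$. Along $\gamma$, the differential of $F/\|F\|$ has rank $m-1$, and its kernel is spanned by $\gamma'$. In polar coordinates on the target, it follows that $\det\mathcal J(\gamma)$ equals $h'$ times a continuous nowhere-zero function. In particular, $h$ is not constant.

Suppose that $h$ is monotone. Then $\det\mathcal J\le0$ along $\gamma$, and the component is not a circle. Both ends of $\gamma$ therefore go to infinity. The ray meets $U$ in an open segment with one endpoint at $0$. By properness and monotonicity, $F\circ\gamma$ tends to the two different endpoints of this segment. So $h\to0$ at one end, contradicting (8).

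Thus $h$ has a local extremum, which is strict by analyticity. Let $\theta^0$ be the corresponding point. For a sufficiently small closed ball $\mathcal B$ about $\theta^0$, the value $F(\theta^0)$ has no other preimage in $\mathcal B$, and the points of the ray on one side of $F(\theta^0)$ have no preimage in $\mathcal B$. Any such point $y'$ close enough to $F(\theta^0)$ lies in $U$ and satisfies (7).

Condition (7) is open in $y'$, so we may perturb $y'$ to a regular value. It is attained because $F$ maps onto $U$. □

*Proof of Proposition 3.1.* We first realize $B$ as a chain on $G$, and then discretize.

**Realization.** The matrix $M(B,u)$ is continuous in $B$ and in $u\in L^1$. We may therefore assume that $B_{ij}>0$ on every transition between distinct transient states, and that $u$ is continuous and positive. In part 2, we arrange this by perturbing $B$ and $\mu_0$ while keeping $u(s)=\mu_0e^{sB}$. In part 1, fix any $\mu_0>0$.

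Let $b$ be the column indicator of the transient states that have a transition to an absorbing state. For large $\lambda$, Assumption 1.1 gives
$$v=(\lambda I-B)^{-1}b=\int_0^\infty e^{-\lambda s}e^{sB}b\,ds>0.$$
Put $V=\operatorname{diag}(v)$ and $Q=V^{-1}BV-\lambda I$. Then $Q\mathbf 1=-V^{-1}b$. Divide the deficit $b_i/v_i$ equally among the transitions from $i$ to absorbing states. This defines a chain with positive intensities exactly on the non-self transitions of $G$.

Write $Q=A_0(R-I)$, where $A_0=\operatorname{diag}(\alpha_i)$ and $\alpha_i=-Q_{ii}$. Set $\mu=\kappa\mu_0V$, with $\kappa>0$ chosen to make $\mu$ a probability vector. At $\theta=0$ we have $q(s)=\kappa e^{-\lambda s}\mu_0e^{sB}V$. Choose
$$x_i(s)=u_i(s)\big/\big[\mu_0e^{sB}\big]_i .$$
In part 2 this is identically one. At $\theta=0$ we also have $\Psi(s,1)=A_0^{-1}e^{(1-s)Q}A_0$. Substitution in (6) gives
$$\mathcal J(0)=\kappa e^{-\lambda}M(B,u)VA_0.$$
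Its determinant is negative, so Lemma A.1 applies.

In part 2, the three preimages of $y$ define three distinct constant generators. Each has $y_ir_{ij}$ expected transitions from $i$ to $j$. This proves the continuous-time assertion.

**Discretization.** Take the exponential model with initial distribution $(\mu,0)$, weights $\hat p_{ij}=\alpha_ir_{ij}/T$, and covariates $x_i^{(t)}=x_i(t/T)$. At $\beta=-\theta$,
$$a_i^{(t)}=T^{-1}\alpha_ie^{\theta_ix_i(t/T)}+O(T^{-2}),$$
uniformly for $\theta$ in compact sets. The recursion for $N^{(t)}$ is thus Euler's method for (5), up to an error $O(T^{-2})$ per step. Hence $N(-\theta)\to F(\theta)$ locally uniformly. Any fixed compact set of coefficients lies in $\Omega_\delta$ for large $T$.

Choose disjoint balls about three preimages of $y$. By (D2), for large $T$, the map $\theta\mapsto N(-\theta)$ attains every value near $y$ in each ball. The preimage of these values within one open ball is nonempty and open. By (1), this gives the first condition for ambiguity.

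For large $T$, the value $y'$ also equals $N(\beta^*)$ for some $\beta^*\in\Omega_\delta$, and (7) holds with $N(-\theta)$ in place of $F(\theta)$. For the target $p^{(T)}(\beta^*)=p^{(0)}+y'C$, the minimum of $f$ over $-\mathcal B$ is then positive and is attained in the interior. This gives the second condition. □

## B Proofs for Section 4

*Proof of Lemma 4.1.* Replacing $B$ by $LB$ and each age $\tau$ by $\tau/L$ divides the cohort matrices by $L$. We may therefore use arbitrary positive ages.

**Choice of generator.** There are distinct states, labeled $1,2,3$, with transitions $3\to1\to2$. Otherwise, ignoring self-transitions, every in-neighbor of a state would equal every out-neighbor. Each state would then have exactly one neighbor, forcing $|H|=2$.

Every non-self transition lies on a cycle, so there is a circulation $(\phi_{ij})$ that is positive on all of them. Put $\phi_{ij}=0$ elsewhere, and let $\phi_i=\sum_j\phi_{ij}$. Add a large multiple of a simple cycle through $3\to1$. This cycle does not use $2\to1$, so we can ensure that
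$$\phi_1>2\phi_{21}.\tag{9}$$

Let $B$ have routing probabilities $\rho_{ij}=\phi_{ij}/\phi_i$. Give state 1 exit rate $1$, state 2 exit rate $\varepsilon$, and all other states exit rate $\varepsilon^2$. Dividing each $\phi_i$ by its exit rate gives a stationary measure $\pi$, with $\pi_1=\phi_1$ and $\pi_2=\phi_2/\varepsilon$.

**The young cohort.** Let $\tau=\varepsilon^{-1/2}$ and $X=M_1(\tau)$. We claim that, for small $\varepsilon$,
$$\Delta:=\frac{X_{11}}{\pi_1^2}-\frac{X_{12}+X_{21}}{\pi_1\pi_2}+\frac{X_{22}}{\pi_2^2}<0.\tag{10}$$

To reach state 2 from state 1, the chain must either jump there first or leave a state of rate $\varepsilon^2$. Hence $P_{12}(s)\le\rho_{12}+\varepsilon^2\tau$ for $s\le\tau$. During this time, the flow into state 1 is at most
$$\zeta=\varepsilon\rho_{21}(\rho_{12}+\varepsilon^2\tau)+\varepsilon^2=\varepsilon\rho_{12}\rho_{21}+o(\varepsilon).$$
Thus $P_{11}'\le-P_{11}+\zeta$, which gives $P_{11}(s)\le e^{-s}+\zeta$. It follows that
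$$X_{11}\le\tau e^{-\tau}+2\zeta+\tau\zeta^2=2\varepsilon\rho_{12}\rho_{21}+o(\varepsilon).$$

For $s\le\tau$ we also have $P_{11}(s)\ge e^{-s}$ and $P_{12}(s)\ge\rho_{12}(1-e^{-s})e^{-\varepsilon\tau}$. Therefore
$$X_{12}\ge\rho_{12}e^{-\varepsilon\tau}(1-e^{-\tau}-\tau e^{-\tau})=\rho_{12}-o(1).$$
Finally, $X_{21}\ge0$ and $X_{22}\le\tau$. Combining these bounds and using $\rho_{21}=\phi_{21}/\phi_2$ gives
$$\Delta\le\varepsilon\,\frac{\rho_{12}(2\phi_{21}-\phi_1)}{\phi_1^2\phi_2}+o(\varepsilon).$$
Now (9) proves (10). Fix such an $\varepsilon$.

**The remaining cohorts.** The principal minor of $X+\omega\pi^\top\pi$ on $\{1,2\}$ is affine in $\omega$, with slope $\pi_1^2\pi_2^2\Delta<0$. Fix $\omega>0$ so that this minor is negative. It is the leading coefficient of the polynomial
$$\gamma\longmapsto\det\Big(X+\omega\pi^\top\pi+\gamma\sum_{k\ne1,2}E_k\Big).$$
The displayed determinant is therefore negative for large $\gamma$.

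By ergodicity, $M_1(\sigma)/\sigma$ converges to a positive multiple of $\pi^\top\pi$ as $\sigma\to\infty$. By (4), $M_k(\sigma)/\sigma\to E_k$ as $\sigma\to0$. The displayed matrix is thus a limit of finite positive combinations of cohort matrices. One of these has negative determinant. □

*Proof of Theorem 4.2.* We obtain a negative minor on the four-cycle and then use state 5 to supply recent arrivals.

**The four-cycle.** First consider only states $1,\dots,4$. Let $\lambda$ be large, and give each transition of the cycle the entry $\varepsilon=\lambda^{-3}$ in $B$. Take the diagonal and initial vector to be
$$(b_1,b_2,b_3,b_4)=(-\lambda,-1,-2\lambda,0),\qquad\mu_0=(1,0,1,0).$$
Let $X=M(B,\mu_0e^{sB})$ and $\nu=\mu_0e^B$. Duhamel's formula gives $X_{ij}=\partial\nu_j/\partial b_i$. Expanding by the number of jumps,
$$\nu_1=e^{b_1}+\varepsilon^2D(b_4)+O(\varepsilon^4),\qquad\nu_3=e^{b_3}+\varepsilon^2D(b_2)+O(\varepsilon^4),$$
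where
$$D(d)=\frac{e^d}{(d-b_1)(d-b_3)}+\frac{e^{b_1}}{(b_1-d)(b_1-b_3)}+\frac{e^{b_3}}{(b_3-d)(b_3-b_1)}.$$

The remainders and their first derivatives in the $b_i$ are $O(\varepsilon^4)$ uniformly in $\lambda$. Indeed, a path with $k$ jumps contributes $\varepsilon^k$ times an integral over a simplex of volume $1/k!$. Since every $b_i\le0$, the integrand and its first derivatives are at most one.

Differentiating, and absorbing exponentially small terms, we obtain
$$\varepsilon^{-2}(X_{11},X_{31})=\frac1{2\lambda^2}\Big(\frac1\lambda,\frac1{2\lambda}\Big)+O(\lambda^{-6}),$$
$$\varepsilon^{-2}(X_{13},X_{33})=\frac{e^{-1}}{(\lambda-1)(2\lambda-1)}\Big(\frac1{\lambda-1},\frac1{2\lambda-1}\Big)+O(\lambda^{-6}).$$
Consequently,
$$\varepsilon^{-4}(X_{11}X_{33}-X_{13}X_{31})=-\frac{e^{-1}}{4\lambda^3(\lambda-1)^2(2\lambda-1)^2}+O(\lambda^{-9}).$$
The main term has order $\lambda^{-7}$, so this minor is negative for large $\lambda$. Fix such a $\lambda$. Then fix $\gamma>0$ so large that $\det(X+\gamma(E_2+E_4))<0$.

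**The fifth state.** Add state 5 with $B_{55}=L$, $B_{52}=B_{54}=1$, and initial mass $\gamma L^2e^{-L}$. At time $1-\tau$ it sends mass to each of states 2 and 4 at rate $\gamma L^2e^{-L\tau}$. The block of $M$ on the four-cycle becomes
$$X+\gamma\int_0^1L^2e^{-L\tau}\big(M_2(\tau)+M_4(\tau)\big)\,d\tau.$$
By (4), this converges to $X+\gamma(E_2+E_4)$ as $L\to\infty$. Column 5 of $M$ vanishes except for its positive diagonal entry. Hence $\det M<0$ for large $L$.

Give every other transient state of $G$ a zero row and column in $B$, and initial mass one. This appends an identity block to $M$. Part 2 of Proposition 3.1 completes the proof. □
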